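# Global Convergence of the Accelerated Block Proximal Framework without Coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Min analyzed the accelerated block proximal linear method with adaptive momentum (ABPL⁺) for coercive objectives whose smooth part has a Lipschitz gradient. Sparse nonnegative matrix and tensor factorizations, which motivate the method, satisfy neither hypothesis. We prove convergence of the whole sequence, with the same rates, without assuming coercivity, bounded iterates or a cluster point. For an objective definable in an o-minimal structure, it suffices that subgradients on the initial sublevel set become orthogonal to the position vector at infinity. The Lipschitz constant of the gradient may grow polynomially. In particular, the method converges on $\ell_0$-constrained nonnegative matrix factorization with the usual step sizes, from every feasible point that fits the data better than zero. No normalization or penalty is needed, and to our knowledge this is new even without momentum. Tensor and multilayer factorizations are covered under explicit step size rules. We add one inequality to the acceptance test of ABPL⁺ and show that, without it, the iterates can diverge even on a coercive problem.

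## 1 Introduction

Many models in data analysis lead to nonconvex and nonsmooth problems of the form

$$
\min_{x=(x_1,\dots,x_N)\in\mathbb R^n} J(x)=H(x)+\sum_{i=1}^N F_i(x_i), \tag{1}
$$

where $H$ is continuously differentiable and each $F_i$ is proper and lower semicontinuous. Typical instances are nonnegative matrix factorization (NMF) and nonnegative tensor decomposition with $\ell_0$ constraints.

Exact minimization over a block is usually too expensive. The PALM method [2] takes one proximal gradient step in each block instead. Inertial versions include iPALM [3], BPL [4] and TITAN [5]. The ABPL⁺ method of Yang and Min [1] allows any momentum bound $\beta_{\max}<1$, independently of the step sizes, and any order of the blocks within a sweep. The analyses of these methods share the following pattern.

**Property 1.1.** (i) The objective, or an auxiliary function, decreases sufficiently at each step. (ii) A subgradient at the new iterate is bounded by recent steps. (iii) The iterates are bounded, or at least have a cluster point. (iv) The Kurdyka–Łojasiewicz (KŁ) inequality then gives convergence of the whole sequence.

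Item (iii) is normally assumed or deduced from coercivity. The latter route is taken in [1] and in its recent successor [6]. Factorization objectives are not coercive, because multiplying one factor by $t>0$ and dividing another by $t$ changes neither the fit nor the constraints. Their gradients are not globally Lipschitz either. The convergence theorem of [1] therefore does not apply to its two applications.

Two remedies are known. The first is to change the iteration. The closest work of this kind is Yang's controlled block proximal linearized method [7], which adds a control potential to a cyclic, non-inertial update in order to obtain compact sublevel sets. It also treats graph-regularized models, which we do not consider. The second remedy, developed by Josz and by Josz, Lai and Li [8, 9, 10], starts from boundedness of the continuous-time trajectories and takes steps small enough to follow them. It does not cover the usual block step sizes $1/(\gamma L_i)$, with $L_i$ the current block Lipschitz constant. The ratios of these step sizes change with time, so the balance between the factors, which gradient flow conserves [16], is not preserved even to first order.

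We prove item (iii) for the uncontrolled iteration. We use the curves of least slope of Kurdyka [11] and D'Acunto and Kurdyka [12], with the slope weighted by the distance from the origin, as in the theory of asymptotic critical values [13]. Such a curve has bounded angular length, and its radial motion contributes little when subgradients are nearly orthogonal to the position vector. This bounds the relative length of the iterates inside a ball of radius $R$ by $o(\log R)$. Reaching the boundary of that ball would require relative length of order $\log R$.

### 1.1 Contributions

(1) For definable objectives we prove an a priori bound on the relative length of the iterates that needs no compactness (Theorem 4.5).

(2) We weaken coercivity to an asymptotic orthogonality condition, and the global Lipschitz condition to polynomial growth. Convergence to a critical point and the KŁ rates are retained, for every $\beta_{\max}<1$ and every block order (Theorems 4.6 and 4.7). The coercive KŁ setting of [1] remains a special case, with a corrected acceptance test.

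(3) We verify the hypotheses for $\ell_0$-constrained NMF with exactly the step sizes of [1, 2]. For nonnegative tensor decomposition we use those step sizes with an arbitrarily small scale-invariant floor on $L_i$. For multilayer NMF we use a step size common to all blocks (Theorems 5.2–5.4).

## 2 Symbol definitions and preliminaries

| Notation | Definition |
|---|---|
| $\lVert\cdot\rVert$, $\langle\cdot,\cdot\rangle$ | Euclidean (Frobenius) norm and inner product |
| $x_i^k$ | block $i$ of iterate $k$ |
| $X$ | the sublevel set $\{x: J(x)\le J(x^0)\}$ |
| $D_k$ | the decrease $J(x^k)-J(x^{k+1})$ |
| $\operatorname{prox}_{\sigma F}(u)$ | $\arg\min_v\{F(v)+\lVert v-u\rVert^2/(2\sigma)\}$ |
| $C$ | a positive constant that may depend on the run, but not on iteration counters |
| $a_k\asymp b_k$ | $b_k/C\le a_k\le Cb_k$ |

The value of $C$ may change from line to line.

### 2.1 Definable sets and functions

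We fix an o-minimal structure on the real field and call its sets and functions *definable*. For the applications, one may read "semialgebraic" throughout. We use the following standard facts [14].

**Proposition 2.1.**

(i) A set described by a first-order formula involving definable sets is definable.

(ii) A definable set-valued map with nonempty values has a definable selection.

(iii) Let $f(\lambda,\tau)$ be a definable vector-valued map, with $\tau\in\mathbb R$. There is $M$ such that, for every parameter $\lambda$, the domain of $f(\lambda,\cdot)$ is a disjoint union of at most $M$ points and open intervals, and on each of these intervals every coordinate of $f(\lambda,\cdot)$ is $C^1$, monotone and of constant sign.

### 2.2 Notation and preliminaries for nonconvex analysis

The Fréchet subdifferential $\hat\partial J(x)$ consists of the vectors $g$ such that
$$J(x')\ge J(x)+\langle g,x'-x\rangle+o(\|x'-x\|).$$
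The limiting subdifferential $\partial J(x)$ consists of the limits of $g^j\in\hat\partial J(x^j)$ with $x^j\to x$ and $J(x^j)\to J(x)$. A point is *critical* if $0\in\partial J(x)$. If $J$ is definable, so is the graph of $\hat\partial J$.

**Proposition 2.2.** Suppose that a curve $x(\cdot)$ and the function $J\circ x$ are differentiable at $\tau$. Then $(J\circ x)'(\tau)=\langle g,x'(\tau)\rangle$ for every $g\in\hat\partial J(x(\tau))$.

*Proof.* Insert $x'=x(\tau+h)$ in the definition, divide by $h$, and let $h\to0$ from both sides. ∎

**Definition 2.3.** The function $J$ has the *KŁ property* at $\bar x$ if there are $\eta>0$ and a continuous concave $\phi:[0,\eta)\to[0,\infty)$, with $\phi(0)=0$ and with continuous derivative $\phi'>0$ on $(0,\eta)$, such that

$$
\phi'(J(x)-J(\bar x))\operatorname{dist}(0,\partial J(x))\ge1 \tag{2}
$$

for all $x$ near $\bar x$ with $0<J(x)-J(\bar x)<\eta$. It is a *KŁ function* if this holds at every point of $\operatorname{dom}\partial J$.

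Proper lower semicontinuous definable functions are KŁ functions. For semialgebraic ones we may take $\phi(t)=ct^\theta$ with $\theta\in(0,1]$ [2, 15]. If a KŁ function is constant on a compact set of critical points, one pair $(\phi,\eta)$ works on a neighborhood of that set [2, Lemma 6].

The next quantity takes the place of coercivity.

**Definition 2.4.** For $Y\subseteq\operatorname{dom}J$ and $t\ge1$, the *radial defect* of $J$ on $Y$ is

$$
\delta_Y(t)=\sup\left\{\frac{|\langle g,x\rangle|}{\|g\|\,\|x\|}:\ x\in Y,\ \|x\|\ge t,\ 0\ne g\in\hat\partial J(x)\right\},
$$

with $\sup\emptyset=0$.

The function $\delta_Y$ is nonincreasing and takes values in $[0,1]$. If $J$ is coercive, then $X$ is bounded and $\delta_X(t)=0$ for large $t$.

**Assumption 1.**

(i) Each $F_i$ is proper and lower semicontinuous, and the proximal subproblems below have solutions.

(ii) There are $L>0$ and $p\ge0$ such that, for every $t\ge1$, $\nabla H$ is $Lt^p$-Lipschitz on $\{\|x\|\le t\}$.

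(iii) $J$ is a KŁ function and is bounded below.

**Definition 2.5.** Problem (1) is *multilinear* if $H(x)=\frac12\|\Phi(x)-T\|^2$, where $\Phi$ is linear in each block, and each $F_i$ is proper, lower semicontinuous, nonnegative and semialgebraic, with $F_i(tx_i)=F_i(x_i)$ for all $t>0$.

A multilinear problem satisfies Assumption 1 with $p=2N-2$. We always use this value of $p$ for such problems.

## 3 The ABPL⁺ framework on unbounded sublevel sets

A *sweep* from a point $y$ visits every block once, in any order, and produces a point $z$ by

$$
z_i\in\operatorname{prox}_{\sigma_iF_i}\big(y_i-\sigma_i\nabla_iH(w^i)\big). \tag{3}
$$

Here $w^i$ has the blocks $z_j$ in the positions already visited and $y_j$ in the others. We write $w^{i+}$ for $w^i$ with $y_i$ replaced by $z_i$. The *energy* of the sweep is

$$
E(y,z)=\sum_{i=1}^N\frac{\|z_i-y_i\|^2}{\sigma_i}.
$$

Fix $\gamma>1$. The step sizes must satisfy

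$$
H(w^{i+})\le H(w^i)+\langle\nabla_iH(w^i),z_i-y_i\rangle+\frac{\|z_i-y_i\|^2}{2\gamma\sigma_i}. \tag{4}
$$

This holds if $\sigma_i\le1/(\gamma L_i)$, where $L_i$ is a Lipschitz constant of $\nabla_iH$ on the segment from $w^i$ to $w^{i+}$. We also require that, for some constants $0<\underline c\le\bar c$, one of the following rules is used throughout the run.

- **(S1)** $\underline c\le\sigma_i(1+\|y\|)^p\le\bar c$ for every $i$.
- **(S2)** The problem is multilinear, $J(x^0)<\frac12\|T\|^2$, and $\underline c\le\sigma_i\prod_{j\ne i}\|w_j^i\|^2\le\bar c$ for every $i$.

For $p=0$, rule (S1) says that the step sizes stay in a compact subset of $(0,\infty)$, as is standard for PALM. Rule (S2) is invariant under rescalings of the factors that preserve their product. Under either rule, step sizes may differ between blocks and between iterations.

**Algorithm 1 (ABPL⁺ with a decrease test).**

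*Input:* $x^0=x^{-1}\in\operatorname{dom}J$, $\beta_{\max}\in[0,1)$, $\beta\in[0,\beta_{\max}]^N$, $\omega>1$, and $0<\nu\le\frac12(1-1/\gamma)$.

For $k=0,1,2,\dots$:

1. Set $y_i=x_i^k+\beta_i(x_i^k-x_i^{k-1})$ for all $i$, and compute a sweep $z$ from $y$.
2. If $J(y)\le J(x^k)$, accept $z$.
3. Otherwise compute a sweep $z'$ from $x^k$. Accept $z$ if $J(z)<J(z')$ and
$$
J(z)\le J(x^k)-\nu E(y,z). \tag{5}
$$
4. If $z$ is accepted, set $(y^k,x^{k+1})=(y,z)$ and $\beta\leftarrow\min(\beta_{\max},\omega\beta)$. Otherwise set $(y^k,x^{k+1})=(x^k,z')$ and $\beta\leftarrow\beta/\omega$.

**Remark 1.** (i) With $\beta_{\max}=0$, Algorithm 1 is PALM with an arbitrary order in each sweep.

(ii) The only addition to the tests of [1] is (5), in which $\nu$ may be arbitrarily small. A similar test appears in [6]. Appendix A shows that it cannot simply be omitted.

(iii) Under (S2), a sweep that meets a zero block is abandoned and not accepted. This cannot happen to a sweep that starts in $X$. Such a sweep stays in $X$, by the proof of Theorem 4.1, whereas $J\ge\frac12\|T\|^2$ at any point with a zero block.

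## 4 Convergence analysis

In this section Assumption 1 holds and $(x^k)$ is generated by Algorithm 1 under (S1) or (S2). We establish the four items of Property 1.1 in turn. The symbols $\sigma_i^k$ and $w^i$ refer to the sweep from $y^k$ to $x^{k+1}$.

We measure each block against a scale $\rho_i$ and the whole point by a size $r$:

$$
\begin{aligned}
\text{under (S1):}\quad&\rho_i(x)=r(x)=1+\|x\|;\\
\text{under (S2):}\quad&\rho_i(x)=\|x_i\|,\qquad r(x)=\Big(\prod_i\|x_i\|\Big)^{1/N}.
\end{aligned}
$$

In both cases $\inf_Xr>0$. Under (S2) this follows from
$$Cr(x)^N\ge\|\Phi(x)\|\ge\|T\|-\sqrt{2J(x^0)}>0.$$

For $x\in X$, let $P_x$ multiply block $i$ by $r(x)/\rho_i(x)$, and put $\hat x=P_xx$. Under (S1), $P_x$ is the identity. Under (S2), $\hat x$ is the rescaling of $x$ whose blocks have equal norms. In both cases

$$
H\circ P_x=H,\qquad J\circ P_x=J,\qquad 1+\|\hat x\|\asymp r(x)\quad\text{on }X. \tag{6}
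$$

Finally, put

$$
q=1+\frac p2,\qquad r_k=r(x^k),\qquad \varepsilon_k=\frac{\sqrt{D_k}}{r_{k+1}^{\,q}},\qquad u_k=\max_i\frac{\|x_i^{k+1}-x_i^k\|}{\rho_i(x^{k+1})}.
$$

Thus $u_k$ is the relative length of step $k$. For multilinear problems, $q=N$.

### 4.1 Sufficient decrease of the objective function

**Theorem 4.1.** For all $k$, $D_k\ge\nu E(y^k,x^{k+1})$. Consequently $x^k\in X$, $\sum_kD_k<\infty$ and $\varepsilon_k\to0$.

*Proof.* Consider a sweep from $y\in\operatorname{dom}J$. Comparing $z_i$ with $y_i$ in (3) gives

$$
F_i(z_i)+\langle\nabla_iH(w^i),z_i-y_i\rangle+\frac{\|z_i-y_i\|^2}{2\sigma_i}\le F_i(y_i).
$$

Adding (4), we obtain $J(w^{i+})\le J(w^i)-\nu\|z_i-y_i\|^2/\sigma_i$. Hence $J(z)\le J(y)-\nu E(y,z)$. This covers acceptance in step 2 and the sweep from $x^k$. For acceptance in step 3, the claim is (5). The consequences follow because $J$ is bounded below and $\inf_Xr>0$. ∎

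Under (S2) the step sizes are not known to be bounded, so Theorem 4.1 does not yet make the steps small. The next lemma shows that they are small in the relative sense.

**Lemma 4.2.** Let $\beta'=(1+\beta_{\max})/2$. Then $u_k\to0$, and for all large $k$ and all $i$,

$$
\sigma_i^k\asymp\frac{\rho_i(x^{k+1})^2}{r_{k+1}^{2q}},\qquad \|x_i^{k+1}-y_i^k\|\le C\varepsilon_k\,\rho_i(x^{k+1}), \tag{7}
$$

$$
u_k\le\beta'u_{k-1}+C\varepsilon_k,\qquad \left|\log\frac{\rho_i(x^{k+1})}{\rho_i(x^k)}\right|\le Cu_k. \tag{8}
$$

In particular, $|\log(r_{k+1}/r_k)|\le Cu_k$ for large $k$.

*Proof.* Write $y=y^k$ and $z=x^{k+1}$. Theorem 4.1 gives

$$
\|z_i-y_i\|^2\le\sigma_i^kD_k/\nu. \tag{9}
$$

Hence the first relation in (7) implies the second.

Under (S1), $\sigma_i^k\le\bar c$, so $\|z-y\|\to0$. Therefore $\sigma_i^k\asymp r_{k+1}^{-p}$, which is the first relation in (7).

Under (S2), inequality (9) gives

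$$
\|z_i-y_i\|\prod_{j\ne i}\|w_j^i\|\le\sqrt{\bar c/\nu}\;\varepsilon_k\prod_j\|z_j\|.
$$

We go through the blocks in the reverse of their update order. Suppose that $\|z_j-y_j\|\le\|z_j\|/2$ for every block $j$ updated after $i$. Then $\|w_j^i\|\ge\|z_j\|/2$ for all $j\neq i$, and so, for large $k$,

$$
\|z_i-y_i\|\le2^N\sqrt{\bar c/\nu}\;\varepsilon_k\|z_i\|\le\|z_i\|/2 .
$$

By induction this holds for every block. Thus $\|w_j^i\|\asymp\|z_j\|$, and (S2) yields (7).

Next we show that $u_k\to0$. By (7),

$$
\|x_i^{k+1}-x_i^k\|\le\beta_{\max}\|x_i^k-x_i^{k-1}\|+\eta_k\rho_i(x^{k+1}),\qquad \eta_k=C\varepsilon_k\to0. \tag{10}
$$

Under (S1), the last term is at most $C\sqrt{D_k}$, since $q\ge1$ and $r\ge1$. Hence $x^{k+1}-x^k\to0$ and $u_k\to0$.

Under (S2), fix $i$ and put
$$a_k=\|x_i^k\|,\qquad d_k=\|x_i^k-x_i^{k-1}\|,\qquad v_k=d_k/a_k,\qquad \bar v=(1-\beta_{\max})/4.$$
Since $a_k\le a_{k+1}(1+v_{k+1})$, inequality (10) gives
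$$v_{k+1}\le\beta_{\max}v_k(1+v_{k+1})+\eta_k.$$
We have $\beta_{\max}/(1-\bar v)\le\beta'$, so $v_k\le\bar v$ implies $v_{k+1}\le\beta'v_k+2\eta_k$. There are two cases.

- If $v_k\le\bar v$ for infinitely many $k$, this inequality persists from some index on, and $v_k\to0$. Then $a_{k+1}/a_k\to1$, so $\log a_k=o(k)$.
- If $v_k>\bar v$ for all large $k$, then (10) gives $(1-\eta_k/\bar v)d_{k+1}\le\beta_{\max}d_k$. Hence $d_k$ decays geometrically, and so does $a_k\le d_k/\bar v$.

If the second case occurred for any block, the product of the block norms would tend to zero. This contradicts $\inf_Xr>0$. Therefore $u_k\to0$.

Under both rules, $|\rho_i(x^k)/\rho_i(x^{k+1})-1|\le\sqrt N\,u_k$. This gives the second inequality in (8). Dividing (10) by $\rho_i(x^{k+1})$ gives the first. The last assertion holds because $r$ is the geometric mean of the $\rho_i$. ∎

### 4.2 Subgradient lower bound for the iterates gap

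**Theorem 4.3.** For all large $k$, there is $\hat g^{k+1}\in\hat\partial J(\hat x^{k+1})$ with

$$
(1+\|\hat x^{k+1}\|)\,\|\hat g^{k+1}\|\le Cr_{k+1}^{2q}\,\varepsilon_k. \tag{11}
$$

*Proof.* Write $y=y^k$, $z=x^{k+1}$, $r=r_{k+1}$, $P=P_z$ and $t_i=r/\rho_i(z)$. Optimality in (3) shows that the vector with blocks
$$g_i=\frac{y_i-z_i}{\sigma_i^k}+\nabla_iH(z)-\nabla_iH(w^i)$$
belongs to $\hat\partial J(z)$. By (6), $\hat g=P^{-1}g$ belongs to $\hat\partial J(Pz)$, and

$$
\hat g_i=\frac{y_i-z_i}{t_i\sigma_i^k}+\nabla_iH(Pz)-\nabla_iH(Pw^i).
$$

By (7), the first term has norm at most $Cr^{2q-1}\varepsilon_k$. Also $\|Pw^i-Pz\|\le Cr\varepsilon_k$, and both points have norm at most $Cr$. Assumption 1(ii) therefore bounds the difference of gradients by $Cr^{p+1}\varepsilon_k=Cr^{2q-1}\varepsilon_k$. Multiplying by $1+\|Pz\|\le Cr$ proves (11). ∎

### 4.3 An a priori bound on the relative length

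Let $J$ and $Y\subseteq\operatorname{dom}J$ be definable. For $R\ge2$ and $\tau\in\mathbb R$, define

$$
\mu_R(\tau)=\inf\big\{(1+\|x\|)\|g\|:\ x\in Y,\ \|x\|\le R,\ J(x)=\tau,\ g\in\hat\partial J(x)\big\},
$$

$$
\Gamma_Y(R)=1+\int_1^R\frac{\delta_Y(t)}t\,dt.
$$

We use the conventions $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$. We always have $\Gamma_Y(R)\le1+\log R$. If $\delta_Y(t)\to0$, then $\Gamma_Y(R)=o(\log R)$.

**Lemma 4.4.** There is $M$, independent of $R$, such that:

(i) after removing at most $M$ points from $\mathbb R$, the function $\mu_R$ is monotone on each remaining interval;

(ii) $\displaystyle\int_{\mathbb R}\frac{d\tau}{\mu_R(\tau)}\le M\,\Gamma_Y(R)$.

*Proof.* The map $(R,\tau)\mapsto\mu_R(\tau)$ is definable on the definable set where it is finite. Proposition 2.1(iii) gives (i).

For (ii), let $\eta>0$. Whenever $\mu_R(\tau)<\infty$, select a pair $(x(\tau),g(\tau))$ that is admissible in the definition of $\mu_R(\tau)$ and satisfies
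$$(1+\|x(\tau)\|)\|g(\tau)\|\le\mu_R(\tau)+\eta.$$
By Proposition 2.1(ii), the selection can be made definable jointly in $(R,\eta,\tau)$. Put
$$s(\tau)=\|x(\tau)\|,\qquad \pi(\tau)=\frac{x(\tau)}{\max\{1,s(\tau)\}}.$$
Apply Proposition 2.1(iii) to $(x,\pi,s-1)$. Up to finitely many points, $\{\mu_R<\infty\}$ is a union of open intervals on which all these coordinates are $C^1$, monotone and of constant sign. The number of intervals is bounded independently of $R$ and $\eta$.

On each interval, $J(x(\tau))=\tau$, so Proposition 2.2 gives $\langle g,x'\rangle=1$.

If $s\le1$ on the interval, then $x=\pi$, and hence $1/(\mu_R+\eta)\le\|\pi'\|$.

If $s>1$ on the interval, then $x'=s\pi'+(s'/s)x$. Definition 2.4 gives

$$
1\le s\|g\|\left(\|\pi'\|+\delta_Y(s)\frac{|s'|}s\right),
\qquad\text{so}\qquad
\frac1{\mu_R+\eta}\le\|\pi'\|+\delta_Y(s)\frac{|s'|}s.
$$

The coordinates of $\pi$ are monotone and lie in $[-1,1]$, so $\int\|\pi'\|\le2n$. The function $s$ is monotone and at most $R$, so the last term has integral at most $\int_1^R\delta_Y(t)\,dt/t$. Sum over the intervals and let $\eta\downarrow0$. Monotone convergence gives (ii). ∎

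**Theorem 4.5.** Suppose that $J$ is definable and that all $\hat x^k$ lie in a definable set $Y\subseteq\operatorname{dom}J$. Put $R_K=2+\max_{k\le K+1}\|\hat x^k\|$. Then, for all $K$,

$$
\sum_{k=0}^K(\varepsilon_k+u_k)\le C\,\Gamma_Y(R_K). \tag{12}
$$

In particular, taking $Y=X$, the left side is at most $C\log R_K$ for every definable $J$.

*Proof.* Fix $k_0\ge1$ such that (7), (8) and (11) hold for $k\ge k_0$. Let $K>k_0$, $R=R_K$, and $I_k=[J(x^{k+1}),J(x^k)]$. Call $k$ *exceptional* if $D_k>0$ and $I_k$ contains one of the points removed in Lemma 4.4(i). The intervals $I_k$ have disjoint interiors, so there are at most $2M$ exceptional indices.

Let $k\in(k_0,K]$ be nonexceptional, with $D_k>0$. Apply (11) at $\hat x^k$ and at $\hat x^{k+1}$, and use $r_k\asymp r_{k+1}$. This gives

$$
\mu_R\le Cr_{k+1}^{2q}(\varepsilon_{k-1}+\varepsilon_k)
$$

at both endpoints of $I_k$. By monotonicity, the bound holds throughout $I_k$. The length of $I_k$ is $r_{k+1}^{2q}\varepsilon_k^2$, so

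$$
\varepsilon_k^2\le C(\varepsilon_{k-1}+\varepsilon_k)\int_{I_k}\frac{d\tau}{\mu_R(\tau)}.
$$

The inequality $\sqrt{ab}\le a/4+b$ now gives

$$
\varepsilon_k\le\frac{\varepsilon_{k-1}+\varepsilon_k}4+C\int_{I_k}\frac{d\tau}{\mu_R(\tau)}.
$$

This also holds when $D_k=0$. Summing and using Lemma 4.4(ii), we obtain

$$
\sum_{k=k_0+1}^K\varepsilon_k\le\frac12\sum_{k=k_0}^K\varepsilon_k+C\,\Gamma_Y(R)+2M\sup_k\varepsilon_k.
$$

Thus $\sum_{k\le K}\varepsilon_k\le C\Gamma_Y(R)$. Summing the first inequality in (8) gives the same bound for $\sum_{k\le K}u_k$. ∎

### 4.4 Global convergence and convergence rate

**Theorem 4.6 (Global convergence).** Let Assumption 1 hold, and let $(x^k)$ be generated by Algorithm 1 under (S1) or (S2). Suppose that either

(a) $J$ is definable, and all $\hat x^k$ lie in a definable set $Y\subseteq\operatorname{dom}J$, for instance $Y=X$, with $\lim_{t\to\infty}\delta_Y(t)=0$; or

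(b) (S1) is used and $(x^k)$ is bounded, as it is when $J$ is coercive.

Then $\sum_k\|x^{k+1}-x^k\|<\infty$, the sequence converges to a critical point $x^*$ of $J$, and $J(x^k)\to J(x^*)$.

*Proof.* We first prove boundedness in case (a). By (6), Lemma 4.2 and Theorem 4.5,

$$
\log R_K\le C+C\sum_{k\le K}u_k\le C\,\Gamma_Y(R_K).
$$

Since $\Gamma_Y(R)=o(\log R)$, the nondecreasing sequence $(R_K)$ is bounded. Then (12) gives $\sum_ku_k<\infty$, and (8) shows that each $\log\rho_i(x^k)$ converges. In particular, the original iterates $x^k$ are bounded.

In both cases, therefore, the numbers $\rho_i(x^k)$, $r_k$ and $\sigma_i^k$ stay in a compact subset of $(0,\infty)$. For large $k$, relations (9), (10) and (11) become

$$
\begin{gathered}
\|x^{k+1}-y^k\|\le C\sqrt{D_k},\qquad \operatorname{dist}(0,\partial J(x^{k+1}))\le C\sqrt{D_k},\\
\|x^{k+1}-x^k\|\le\beta_{\max}\|x^k-x^{k-1}\|+C\sqrt{D_k}.
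\end{gathered} \tag{13}
$$

The remainder is the standard KŁ argument of [2]. Let $J^*=\lim J(x^k)$, and let $\bar x$ be a cluster point. Comparing with $\bar x_i$ in (3) gives

$$
F_i(x_i^{k+1})\le F_i(\bar x_i)+\langle\nabla_iH(w^i),\bar x_i-x_i^{k+1}\rangle+\frac{\|\bar x_i-y_i^k\|^2}{2\sigma_i^k}.
$$

Along a subsequence with $x^{k+1}\to\bar x$, the last two terms tend to zero. Together with lower semicontinuity, this yields $J(\bar x)=J^*$. By (13), $\bar x$ is critical. Hence (2) holds with a single $\phi$ near the compact set of cluster points.

Put $\Delta_k=J(x^k)-J^*$. For large $k$ with $\Delta_k>0$, (2) and (13) give $1\le C\phi'(\Delta_k)\sqrt{D_{k-1}}$. By concavity,
$$D_k\le C\sqrt{D_{k-1}}\big(\phi(\Delta_k)-\phi(\Delta_{k+1})\big).$$
It follows that
$$2\sqrt{D_k}\le\sqrt{D_{k-1}}+C\big(\phi(\Delta_k)-\phi(\Delta_{k+1})\big),$$
which is also true when $\Delta_k=0$. Summation gives

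$$
\sum_{j\ge k}\sqrt{D_j}\le\sqrt{D_{k-1}}+C\phi(\Delta_k). \tag{14}
$$

The last inequality in (13) now shows that the sequence has finite length. ∎

**Theorem 4.7 (Convergence rate).** In Theorem 4.6, suppose that (2) holds at $x^*$ with $\phi(t)=ct^\theta$.

(i) If $\theta=1$, then $J(x^k)=J(x^*)$ for all large $k$.

(ii) If $\theta\in[\frac12,1]$, then $J(x^k)-J(x^*)$ and $\|x^k-x^*\|$ are $O(\lambda^k)$ for some $\lambda\in(0,1)$.

(iii) If $\theta\in(0,\frac12)$, then
$$J(x^k)-J(x^*)=O\big(k^{-1/(1-2\theta)}\big),\qquad \|x^k-x^*\|=O\big(k^{-\theta/(1-2\theta)}\big).$$

*Proof.* We follow Attouch and Bolte [17]. By (2) and (13), for large $k$ with $\Delta_{k+1}>0$,
$$\Delta_{k+1}^{2-2\theta}\le C(\Delta_k-\Delta_{k+1}).$$
For $\theta=1$, this can hold only finitely often. For $\theta\ge\frac12$, it gives $\Delta_{k+1}\le\frac C{1+C}\Delta_k$ once $\Delta_k\le1$.

Let $\theta<\frac12$. We may assume that all $\Delta_k$ are positive. Then $\Delta_{k+1}^{2\theta-1}-\Delta_k^{2\theta-1}$ is eventually bounded below by a positive constant. This follows from the displayed inequality when $\Delta_k\le2\Delta_{k+1}$, and from the boundedness of $\Delta_k$ otherwise. The rates for the values follow.

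Put $\ell_k=\sum_{j\ge k}\|x^{j+1}-x^j\|\ge\|x^k-x^*\|$. By (13) and (14),
$$\ell_k\le\beta_{\max}\ell_{k-1}+C\Delta_{k-1}^{\min\{\theta,1/2\}}.$$
Since $\beta_{\max}<1$, the rates for the iterates follow. ∎

**Remark 2.** (i) Some condition at infinity is necessary. For $J(x)=1/(1+x^2)$, gradient descent with a small constant step from $x^0>0$ tends to infinity. Here $\delta_X\equiv1$, and the bound $C\log R_K$ in Theorem 4.5 has the correct order.

(ii) Condition (a) is not limited to factorizations. Let $H(x)=h(Ax)$, where $A$ is any matrix and $h$ is definable and coercive with Lipschitz gradient. Let the $F_i$ be indicators of $\ell_0$ balls. If $x\in X$ has support $S$ and $g\in\hat\partial J(x)$, then $g_S=A_S^\top\nabla h(Ax)$ is orthogonal to $\ker A_S$. Hence $|\langle g,x\rangle|\le C\|g\|\|Ax\|\le C\|g\|$, and $\delta_X(t)\le C/t$.

## 5 Applications

Unless stated otherwise, $F_i$ is the indicator of

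$$
\{x_i:\ x_i\ge0,\ \|x_i\|_0\le s_i\}, \tag{15}
$$

where $x_i$ is a matrix and $\|x_i\|_0$ counts its nonzero entries. Taking $s_i$ large gives plain nonnegativity.

We first bound the radial defect for sums of rank-one terms. Let $N\ge2$, let $x_i$ have columns $a_{i1},\dots,a_{im}$, and put

$$
\Phi(x)=\sum_{l=1}^m\Phi_l(x),\qquad \Phi_l(x)=a_{1l}\otimes\cdots\otimes a_{Nl}. \tag{16}
$$

**Lemma 5.1.** Consider a multilinear problem with $\Phi$ as in (16). Suppose that each $F_i$ is invariant under multiplication of any column by a positive number. For $B>0$, let
$$Y_B=\{x\in\operatorname{dom}J:\ \|\Phi_l(x)\|\le B\text{ for all }l\}.$$
Then $\delta_{Y_B}(t)\le NmB^{1/N}/t$. For the constraints (15), $X\subseteq Y_B$ whenever $B\ge\|T\|+\sqrt{2J(x^0)}$.

*Proof.* Let $x\in Y_B$, and let $g\in\hat\partial J(x)$ have columns $g_{il}$. Apply Proposition 2.2 to the curve that multiplies $a_{il}$ by $e^\tau$. This gives

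$$
\langle g_{il},a_{il}\rangle=\langle\Phi(x)-T,\Phi_l(x)\rangle.
$$

The right side does not depend on $i$, so we may estimate it using the shortest of the $N$ columns:

$$
|\langle g,x\rangle|\le N\sum_{l=1}^m\|g\|\min_i\|a_{il}\|\le N\|g\|\sum_{l=1}^m\|\Phi_l(x)\|^{1/N}\le NmB^{1/N}\|g\|.
$$

Under (15), $0\le\Phi_l(x)\le\Phi(x)$ entrywise, an observation that also underlies [18]. On $X$ we have $\|\Phi(x)\|\le\|T\|+\sqrt{2J(x^0)}$. ∎

### 5.1 Sparse nonnegative matrix factorization with $\ell_0$ constraints

Consider $H(x)=\frac12\|x_1x_2\cdots x_N-T\|^2$ with the constraints (15). For two factors, the step sizes of [1, 2] are

$$
\frac1{\sigma_1}=\gamma_1\|w_2w_2^\top\|,\qquad \frac1{\sigma_2}=\gamma_2\|w_1^\top w_1\|,\qquad \gamma_1,\gamma_2>1, \tag{17}
$$

where $w$ is the current point of the sweep.

**Theorem 5.2.** Let $N=2$ and $J(x^0)<\frac12\|T\|^2$. With the step sizes (17), any $\beta_{\max}<1$ and any block orders, the iterates of Algorithm 1 have finite length and converge to a critical point. The rates of Theorem 4.7 hold for some $\theta\in(0,1]$.

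*Proof.* The norms in (17) are block Lipschitz constants, so (4) holds with $\gamma=\min\{\gamma_1,\gamma_2\}$. If $m$ is the inner dimension, then
$$m^{-1/2}\|w_1\|^2\le\|w_1^\top w_1\|\le\|w_1\|^2,$$
and likewise for $w_2$. Thus (S2) holds. After transposing $x_2$, the model has the form (16), so $\delta_X(t)\to0$ by Lemma 5.1. Since $J$ is semialgebraic, Theorems 4.6 and 4.7 apply. ∎

The case $\beta_{\max}=0$ is PALM for sparse NMF, without the boundedness assumption of [2]. The condition on $x^0$ is mild. Any feasible point with $\langle x_1x_2,T\rangle>0$ satisfies it after one factor is multiplied by a small positive number.

For more layers, Lemma 5.1 is not available. We combine the logarithmic bound of Theorem 4.5 with a discrete version of the balance law of [16].

**Theorem 5.3.** Let $N\ge2$ and let $x^0$ be any feasible point. Suppose that (4) and (S1) hold, and that within each sweep all blocks use the same step size and the same momentum parameter. Then the conclusions of Theorem 5.2 hold.

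One admissible choice is $\sigma=c(1+\|y\|)^{2-2N}$, with $c$ small in terms of $N$, $\gamma$ and $\|T\|$. Indeed, projection onto a cone does not increase the norm, and $\|\nabla_iH(w)\|\le(\|T\|+\|w\|^N)\|w\|^{N-1}$. For small $c$, the sweep therefore stays in the ball of radius $2(1+\|y\|)$. Since $L_i\le\|w\|^{2N-2}$, inequality (4) follows.

*Proof.* For $1\le i<N$ and a column index $l$ of $x_i$, write $v=(i,l)$ and define

$$
Q_v(x)=\|x_ie_l\|^2-\|e_l^\top x_{i+1}\|^2,\qquad \Phi_v(x)=x_1\cdots x_i\,e_le_l^\top\,x_{i+1}\cdots x_N.
$$

On $X$, the product $\Phi(x)=x_1\cdots x_N$ is bounded, and $0\le\Phi_v(x)\le\Phi(x)$ entrywise.

*Step 1: the imbalances control the norm.* We claim that

$$
\|x\|^2\le C\big(1+\max_v|Q_v(x)|\big)\qquad\text{for }x\in X. \tag{18}
$$

Let $Q=\max_v|Q_v(x)|$, let $d$ bound all matrix dimensions, and let $\alpha$ be the largest entry of any factor. Suppose that column $l$ of $x_i$ contains an entry $a$ with $a^2\ge2Q$. Then row $l$ of $x_{i+1}$ contains an entry at least $a/\sqrt{2d}$. The same holds from rows to columns.

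If $\alpha^2\ge2(2d)^NQ$, we can therefore extend the largest entry in both directions to a chain of entries with matching indices, one in each factor, all at least $\alpha(2d)^{-N/2}$. By nonnegativity, their product is at most an entry of $\Phi(x)$, so $\alpha\le C$. Otherwise $\alpha^2\le CQ$. This proves (18).

*Step 2: the effect of a sweep.* Let $k$ be large. Write $y=y^k$, $z=x^{k+1}$ and $r=r_{k+1}$, and let $\sigma$ be the common step size. Positive scaling of a column of $z_i$ preserves (15). Optimality in (3) along this scaling gives

$$
\langle z_ie_l,(z_i-y_i)e_l\rangle=-\sigma\langle\Phi(w^i)-T,\Phi_v(w^{i+})\rangle.
$$

Consequently,

$$
\|z_ie_l\|^2-\|y_ie_l\|^2=-2\sigma\langle\Phi(w^i)-T,\Phi_v(w^{i+})\rangle-\|(z_i-y_i)e_l\|^2.
$$

The same identity holds for row $l$ of block $i+1$, with the points $w^{i+1}$ and $w^{(i+1)+}$.

By (7), these four intermediate points lie within $Cr^{1-N}\sqrt{D_k}$ of $z$. The maps $\Phi$ and $\Phi_v$ are $Cr^{N-1}$-Lipschitz on the unit ball around $z$, and their values at $z$ are bounded independently of $k$. Both inner products therefore equal $\langle\Phi(z)-T,\Phi_v(z)\rangle+O(\sqrt{D_k})$. Subtract the two identities and use $\sigma\le Cr^{2-2N}\le Cr^{-N}$. We obtain

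$$
|Q_v(z)-Q_v(y)|\le C\varepsilon_k+\|z-y\|^2. \tag{19}
$$

*Step 3: the effect of extrapolation.* We have $y^k=x^k+b_k(x^k-x^{k-1})$ for a scalar $b_k\in[0,\beta_{\max}]$. Since $Q_v$ is a quadratic form,

$$
Q_v(y^k)-Q_v(x^k)=b_k\big(Q_v(x^k)-Q_v(x^{k-1})\big)+(b_k+b_k^2)\,Q_v(x^k-x^{k-1}).
$$

Put $h_k=|Q_v(x^{k+1})-Q_v(x^k)|$. Together with (19), this gives

$$
h_k\le\beta_{\max}h_{k-1}+C\varepsilon_k+\|x^{k+1}-y^k\|^2+2\|x^k-x^{k-1}\|^2.
$$

By (9), $\sum_k\|x^{k+1}-y^k\|^2<\infty$. Since $\|x^{k+1}-x^k\|\le\beta_{\max}\|x^k-x^{k-1}\|+\|x^{k+1}-y^k\|$, the steps are square summable as well. Theorem 4.5 now yields

$$
\sum_{k\le K}h_k\le C+C\sum_{k\le K}\varepsilon_k\le C\log R_K.
$$

By (18), $R_K^2\le C\log R_K$. Hence the iterates are bounded, and Theorems 4.6(b) and 4.7 apply. ∎

### 5.2 Sparse nonnegative tensor decomposition with $\ell_0$ constraints

Let $\Phi$ be given by (16), and let $B_i$ be the Khatri–Rao product of the current factors other than the $i$-th. The usual block Lipschitz constant is $\|B_i^\top B_i\|$. For an arbitrarily small $\kappa\in(0,1]$, set

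$$
\frac1{\sigma_i}=\gamma_i\max\Big\{\|B_i^\top B_i\|,\ \kappa\prod_{j\ne i}\|w_j^i\|^2\Big\},\qquad \gamma_i>1. \tag{20}
$$

**Theorem 5.4.** Let $N\ge2$ and $J(x^0)<\frac12\|T\|^2$. Run Algorithm 1 with the step sizes (20), any $\beta_{\max}<1$ and any block orders.

(i) With the constraints (15), the conclusions of Theorem 5.2 hold.

(ii) If nonnegativity is removed from (15), the iterates converge if and only if the rank-one terms $\Phi_l(x^k)$ remain bounded. In that case the same conclusions hold.

*Proof.* Inequality (4) holds with $\gamma=\min_i\gamma_i$. Since
$$\|B_i^\top B_i\|\le\|B_i\|^2\le\prod_{j\ne i}\|w_j^i\|^2,$$
rule (S2) holds too. Each $\Phi_l$ takes the same value at $x^k$ and $\hat x^k$. Thus bounded rank-one terms place all $\hat x^k$ in some $Y_B$, and Lemma 5.1 allows us to apply Theorems 4.6 and 4.7. In case (i), boundedness of these terms is part of Lemma 5.1. In case (ii), the converse follows from continuity of $\Phi_l$. ∎

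Part (ii) says that unbounded rank-one terms, the degeneracy studied in [19], are the only obstruction to convergence. The factors cannot escape to infinity merely by rescaling.

## 6 Conclusion

For definable objectives, the coercivity hypothesis in the convergence theorem for ABPL⁺ can be replaced by a vanishing radial defect, and the Lipschitz constant of the gradient may grow polynomially. Boundedness of the iterates then becomes a conclusion, and the usual KŁ rates follow. For two-factor sparse NMF, the result covers the standard step sizes exactly. We have not determined whether the floor $\kappa$ in (20) can be removed for $N\ge3$, or whether Theorem 5.3 extends to the block-dependent multilayer step sizes of [1].

## Appendix A. Failure of the comparison step without the decrease test

In [1], the extrapolated sweep is accepted in step 3 whenever $J(z)<J(z')$. This comparison does not control $\|z-y\|$.

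**Proposition A.1.** For every $\beta_{\max}\in(\frac12,1)$ and every sufficiently small constant step size $\sigma$, there is a coercive semialgebraic problem with $1$-Lipschitz $\nabla H$ on which Algorithm 1 without (5) generates a nonconvergent sequence.

*Proof.* Put $b=\beta_{\max}$, and take $\sigma>0$ so small that
$$(1-\sigma)(1+b-\sqrt b)\ge\sqrt b.$$
Identify the first block with $\mathbb C$. Let $\alpha=2\pi/m$ with $m$ large, and put
$$a=2-\mathrm i\,\frac{1-b}{b}\tan\alpha.$$
Define $F_1=0$ on the $m$-th roots of unity, $F_1(a)=3/\sigma$, and $F_1=\infty$ elsewhere. The second block is real, with $F_2=0$ and $H(x)=x_2^2/2$. Start from $x^0=(a,1)$ with momentum $b$ in both blocks.

At every point within distance $2$ of a root of unity, $\operatorname{prox}_{\sigma F_1}$ selects a root with the nearest argument. For large $m$ we have $|\arg a|<\alpha/2$, so $x^1=(1,1-\sigma)$.

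Suppose for the moment that every extrapolated sweep is accepted, so that the momentum remains $b$. The next extrapolated first block is $(1-b)(1+\mathrm i\tan\alpha)$, which is mapped to $e^{\mathrm i\alpha}$. From then on, the extrapolated first block is the current root multiplied by $1+b(1-e^{-\mathrm i\alpha})$. As $m\to\infty$, this multiplier has argument $(b+o(1))\alpha$, which lies in $(\alpha/2,3\alpha/2)$ for large $m$. Hence the first block advances by one root at each iteration. None of these extrapolated points lies in $\operatorname{dom}F_1$, so step 3 is reached for every $k\ge1$.

The ratios $\lambda_k=x_2^k/x_2^{k-1}$ satisfy
$$\lambda_1=1-\sigma\ge\sqrt b,\qquad \lambda_{k+1}=(1-\sigma)(1+b-b/\lambda_k).$$
By induction, $\sqrt b\le\lambda_{k+1}<1-\sigma$ for all $k\ge1$. The sweep from $x^k$ leaves the first block fixed and multiplies the second by $1-\sigma$. The extrapolated sweep therefore has a strictly smaller objective value, and by induction it is indeed accepted at every iteration. The first block travels around the polygon forever. ∎

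## References

[1] W. Yang and W. Min, "An accelerated block proximal framework with adaptive momentum for nonconvex and nonsmooth optimization," arXiv:2308.12126, 2023.

[2] J. Bolte, S. Sabach and M. Teboulle, "Proximal alternating linearized minimization for nonconvex and nonsmooth problems," *Math. Program.*, vol. 146, 2014.

[3] T. Pock and S. Sabach, "Inertial proximal alternating linearized minimization (iPALM) for nonconvex and nonsmooth problems," *SIAM J. Imaging Sci.*, vol. 9, 2016.

[4] Y. Xu and W. Yin, "A globally convergent algorithm for nonconvex optimization based on block coordinate update," *J. Sci. Comput.*, vol. 72, 2017.

[5] L. T. K. Hien, D. N. Phan and N. Gillis, "An inertial block majorization minimization framework for nonsmooth nonconvex optimization," *J. Mach. Learn. Res.*, vol. 24, 2023.

[6] W. Yang, "An inertial block proximal linearized method with adaptive momentum for nonconvex and nonsmooth optimization," arXiv:2608.05502, 2026.

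[7] W. Yang, "Controlled block proximal linearized method for nonconvex and nonsmooth optimization," arXiv:2610.34390, 2026.

[8] C. Josz, "Global convergence of the gradient method for functions definable in o-minimal structures," arXiv:2303.03534, 2023.

[9] C. Josz, L. Lai and X. Li, "Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients," arXiv:2307.03331, 2023.

[10] C. Josz, L. Lai and X. Li, "Proximal random reshuffling under local Lipschitz continuity," preprint, 2024.

[11] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, 1998.

[12] D. D'Acunto and K. Kurdyka, "Bounding the length of gradient trajectories," *Ann. Polon. Math.*, vol. 127, 2021.

[13] K. Kurdyka, P. Orro and S. Simon, "Semialgebraic Sard theorem for generalized critical values," *J. Differential Geom.*, vol. 56, 2000.

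[14] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[15] J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, "Clarke subgradients of stratifiable functions," *SIAM J. Optim.*, vol. 18, 2007.

[16] S. S. Du, W. Hu and J. D. Lee, "Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced," *NeurIPS*, 2018.

[17] H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," *Math. Program.*, vol. 116, 2009.

[18] L.-H. Lim and P. Comon, "Nonnegative approximations of nonnegative tensors," *J. Chemometrics*, vol. 23, 2009.

[19] V. de Silva and L.-H. Lim, "Tensor rank and the ill-posedness of the best low-rank approximation problem," *SIAM J. Matrix Anal. Appl.*, vol. 30, 2008.
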